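# Target-Oriented Soft-Robust Inverse Reinforcement Learning in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from demonstrations may be unsure both of the expert's reward and of its own dynamics. Target-oriented soft-robust inverse reinforcement learning (SRIRL) addresses both by imposing a mean–CVaR performance target and minimizing the sensitivity of the Bellman flow constraints to the transition kernel. With $S$ states, $A$ actions, $N$ reward samples and the $L_\infty$-norm on kernels, the existing algorithm converges at rate $\mathcal O(1/M)$, and each of its $M$ iterations costs $\tilde{\mathcal O}(S^3A+NSA)$. For a fixed discount factor and number of features, we solve the same problem to accuracy $\delta$ in total time $\tilde{\mathcal O}(Z+N)$. Here $Z\le S^2A$ is the number of nonzero transition probabilities, and the dependence on $1/\delta$ is polylogarithmic. For every other $L_q$-norm, and under arbitrary restrictions on next states, our total time is at most the bound for one iteration of the existing algorithm, up to logarithms. We also prove that the $L_\infty$-norm is exceptional. For every rational $q\in[1,\infty)$, SRIRL is equivalent to general linear programming under nearly linear time reductions, even with two actions and discount factor $1/2$.

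## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward function from an expert's behavior and then plans with it. Demonstrations rarely determine the reward, so Brown et al. (2020) optimize a weighted sum of the mean and the conditional value-at-risk (CVaR) of performance over a reward posterior. The learner's dynamics may also differ from the expert's. To cover this case, Anonymous (n.d.) introduced SRIRL, which builds on robust satisficing (Long et al., 2023; Ruan et al., 2023). It turns soft-robust performance into a constraint and minimizes the rate at which a change of kernel can violate the flow equations.

The known methods for SRIRL are expensive. Its conic reformulation has $\Theta(S^3A)$ variables. For the $L_\infty$-norm, Anonymous (n.d., Theorem 1 and Proposition 8) gives a primal-dual algorithm (PDA) with saddle-point error $\mathcal O(1/M)$ after $M$ iterations, each of cost $\tilde{\mathcal O}(S^3A+NSA)$. We know of no better guarantee for the model. Table 1 compares it with ours.

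**Table 1:** Total time for accuracy $\delta$ with a fixed number of features and discount factor $\gamma$.

| Norm and next states | Anonymous (n.d.) | This paper |
|---|---|---|
| $L_\infty$, unrestricted | $\tilde{\mathcal O}((S^3A+NSA)/\delta)$ | $\tilde{\mathcal O}(Z/(1-\gamma)+N)$ |
| $L_\infty$, arbitrary | $\mathcal O(1/\delta)$ iterations of PDA | $\tilde{\mathcal O}(S^2A+S^{2.5}+N)$ |
| $L_q$ with $q<\infty$, arbitrary | reformulations only | $\tilde{\mathcal O}(SZ+S^3+N)$ |

The paper makes four contributions. (*i*) We evaluate the robust constraints in closed form for every $L_q$-norm. (*ii*) For the $L_\infty$-norm, we show that at most one of the resulting $S$ nonlinear terms is active at any point. SRIRL then reduces to a number of nominal planning problems that does not depend on $S$, $A$ or $N$. (*iii*) We give high-accuracy algorithms for all other $L_q$-norms and for restricted next states. (*iv*) We show that a nearly linear time algorithm for these variants would solve every linear program in nearly linear time.

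Section 2 collects background, and Section 3 simplifies the model. Section 4 presents the algorithms and Section 5 their limits. Section 6 concludes. Related work is in Appendix A, and the proofs are in Appendices B and C.

**Notation.** We write $\mathbf e$ for the all-ones vector, $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The exponent $q\in[1,\infty]$ is fixed, and $1/q+1/r=1$. Time means the number of arithmetic operations, and a real power counts as one operation. The symbol $\tilde{\mathcal O}$ hides constants that depend on $q$, and polylogarithmic factors in the dimensions, the magnitude of the coefficients, $1/(1-\gamma)$ and the inverse accuracy.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider a Markov decision process (MDP) with $S\ge2$ states, $A$ actions, initial distribution $d$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We index state-action pairs by $i$, and $\hat p_{i,s}$ is the empirical probability that pair $i$ leads to state $s$. Let
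$$(Ex)_s=\sum_a x_{s,a}-\gamma\sum_i\hat p_{i,s}x_i,\qquad \mathcal X=\{x\ge0: Ex=(1-\gamma)d\}.$$
The set $\mathcal X$ consists of the normalized occupancy measures $x^\pi$ of the stationary policies (Puterman, 2014), and $\mathbf e^\top x=1$ on $\mathcal X$. A *nominal problem* is the minimization of a linear function over $\mathcal X$.

Any $x\ge0$ induces a policy $\pi_{s,a}\propto x_{s,a}$, chosen arbitrarily at states of zero mass. Define the flow error $\Gamma(x)=H\|Ex-(1-\gamma)d\|_1$.

**Lemma 1** *If $x\ge0$ induces $\pi$, then $\|x-x^\pi\|_1\le\Gamma(x)$.*

For $\eta\in(0,1]$, we call $x\ge0$ an *$\eta$-minimizer* of a function $f$ if $\Gamma(x)\le\eta$ and $f(x)\le\min_{\mathcal X}f+\eta$. By Lemma 1, such an $x$ has $\|x\|_1\le2$.

### 2.2 Linear Rewards and Risk Measures

The feature matrix $F$ has rows $f_i\in\mathbb R^K$. The expert's feature count is $f_{\rm E}$, and $w_1,\dots,w_N$ are sampled reward weights. Let $\rho(u)$ be $\omega$ times the mean plus $1-\omega$ times the lower-tail CVaR at level $\varepsilon$ of the numbers $w_j^\top(F^\top u-f_{\rm E})$. The dual form of CVaR gives
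$$\rho(u)=\min_{w\in\mathcal W}w^\top(F^\top u-f_{\rm E}),\qquad
\mathcal W=\Big\{\sum_j\lambda_jw_j:\ \mathbf e^\top\lambda=1,\ \tfrac{\omega}{N}\le\lambda_j\le\tfrac{\omega}{N}+\tfrac{1-\omega}{N\varepsilon}\Big\}.$$
Linear optimization over $\mathcal W$ takes time $\mathcal O(NK)$, using linear-time selection.

### 2.3 Cutting Planes and Linear Programming

We use two published algorithms.

**Fact 1** (Lee et al., 2015). *Let $\varrho\in(0,1)$. There is a randomized method that proposes points of $[-1,1]^n$ and receives, for each, a halfspace whose boundary contains the point. After an expected $\mathcal O(n\log(2n/\varrho))$ proposals and $\tilde{\mathcal O}(n^3)$ further time, it certifies that the intersection of the cube with these halfspaces contains no ball of radius $\varrho$.*

**Fact 2** (van den Brand et al., 2021, Theorem 1.1). *Consider a feasible linear program with $n$ equations and $m$ variables, each confined to an interval. In time $\tilde{\mathcal O}(mn+n^{2.5})$ one finds, with high probability, a point within the intervals that violates each equation by at most $\eta$ and whose objective is at most the optimum plus $\eta$.*

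Repetition makes the failure probability in Fact 2 negligible at logarithmic cost. Together, the two facts produce accuracy certificates in the sense of Nemirovski et al. (2010).

**Lemma 2** *Let $\Omega\subset\mathbb R^n$ be a box and $0<\eta\le B$. Suppose a procedure answers each query $\theta\in\Omega$ with a vector $g$ such that $g^\top(\theta'-\theta'')\le B$ for all $\theta',\theta''\in\Omega$. With an expected $\mathcal O(n\log(2nB/\eta))$ queries $\theta_j$ and $\tilde{\mathcal O}(n^3)$ further time, one finds with high probability convex weights $\lambda_j$ satisfying*
$$\sum_j\lambda_j\,g_j^\top(\theta_j-\theta)\le\eta\qquad\forall\theta\in\Omega.$$

## 3 Soft-Robust Inverse Reinforcement Learning

For each pair $i$, let $\mathcal R_i\supseteq\operatorname{supp}\hat p_i$ be its set of admissible next states. Let $\mathcal P$ contain all kernels with $\operatorname{supp}p_i\subseteq\mathcal R_i$ for every $i$. The basic model is *unrestricted*, meaning $\mathcal R_i=[S]$, and there $Z$ is the number of nonzero entries of $\hat p$. In the *restricted* model (Anonymous, n.d., Appendix F.3) the sets are listed, and $Z=\sum_i|\mathcal R_i|$. In both cases $SA\le Z\le S^2A$.

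Given a target $\tau$ and positive weights $\phi$, scaled so that $\mathbf e^\top\phi=1$, SRIRL is
$$\begin{aligned}
\min_{u\ge0,\;k\ge0}\quad&\phi^\top k\\
\text{s.t.}\quad&\Big|\sum_au_{s,a}-\gamma\sum_ip_{i,s}u_i-d_s\Big|\le k_s\|p-\hat p\|_q\qquad\forall p\in\mathcal P,\ s\in[S],\\
&\rho(u)\ge\tau .
\end{aligned}\tag{1}$$

To raise $p_{i,s}$, one must take mass from other states in the support of $\hat p_i$. To lower it, one must give mass to other admissible states. The numbers of available states are
$$h^+_{i,s}=\mathbf 1[s\in\mathcal R_i]\cdot|\operatorname{supp}\hat p_i\setminus\{s\}|,\qquad h^-_{i,s}=\mathbf 1[\hat p_{i,s}>0]\cdot(|\mathcal R_i|-1).$$
Set $\alpha_0=0$. For $h\ge1$, set $\alpha_h=(1+h^{1-q})^{-1/q}$ if $q<\infty$, and $\alpha_h=1$ if $q=\infty$. Define
$$N_s^\pm(x)=\big\|(\alpha_{h^\pm_{i,s}}\,x_i)_i\big\|_r,\qquad G(x)=\sum_s\phi_s\max\{N_s^+(x),N_s^-(x)\}.$$
The function $G$ is convex, positively homogeneous and 1-Lipschitz in $\|\cdot\|_1$. On $\mathcal X$ it takes values in $[0,1]$.

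**Proposition 1** *A nonnegative pair $(u,k)$ satisfies the first family of constraints in (1) if and only if $u=Hx$ for some $x\in\mathcal X$ and $k_s\ge\gamma H\max\{N_s^+(x),N_s^-(x)\}$ for all $s$. Hence the value of (1) is $\gamma HG^\star$, where*
$$G^\star=\min\{G(x):\ x\in\mathcal X,\ \rho(Hx)\ge\tau\}.\tag{2}$$

Problem (2) still contains $S$ maxima. In the setting of PDA, they cannot be active independently of one another.

**Proposition 2** *In the unrestricted model with $q=\infty$, let*
$$\chi_s(x)=\sum_{i:\hat p_{i,s}=1}x_i-\sum_{i:\hat p_{i,s}=0}x_i.$$
*For $x\ge0$ we have $G(x)=\sum_s\phi_sN_s^+(x)+\sum_s\phi_s[\chi_s(x)]_+$, where the first sum is linear. Moreover, $\chi_s(x)+\chi_{s'}(x)\le0$ whenever $s\ne s'$.*

The closed form also has a consequence for modeling. In this setting, if no entry of $\hat p$ equals 1, then $G\equiv1$ on $\mathcal X$, and every policy that meets the target is optimal. The random kernels in the scalability study of Anonymous (n.d.) have this property almost surely. Our results do not assume it.

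## 4 High-Accuracy Methods

Choose positive bounds $R_w\ge\max_j\|w_j\|_1$ and $R_f\ge\max_i\|Hf_i-f_{\rm E}\|_\infty$. The scale of the performance is $R=\max\{|\tau|,R_wR_f\}$. A *$\delta$-solution* of a feasible instance is a stationary policy $\pi$ with
$$G(x^\pi)\le G^\star+\delta,\qquad\rho(Hx^\pi)\ge\tau-\delta R.$$
With $k$ taken from Proposition 1, such a policy satisfies all the robust flow constraints exactly.

**Theorem 1** *Let (1) be feasible and $\delta\in(0,1)$. A $\delta$-solution can be computed, with high probability, in expected time*
$$\tilde{\mathcal O}\big(K\,T+K^2(SA+N)+K^3\big),$$
*where*

*(i) $T=Z/(1-\gamma)$ in the unrestricted model with $q=\infty$;*

*(ii) $T=S^2A+S^{2.5}$ in either model with $q=\infty$;*

*(iii) $T=SZ+S^3$ in either model with $q<\infty$.*

*In case (i), the term $KT$ accounts for $\mathcal O(K\log^2(2K/\delta))$ nominal problems, which may be given to any MDP solver.*

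No Slater condition, Hoffman constant or lower bound on $d$ enters these bounds. If the target is strictly attainable, it can be met exactly.

**Corollary 1** *Suppose some policy has performance at least $\tau+\Delta R$, for a known $\Delta\in(0,1]$. Then a policy with $\rho(Hx^\pi)\ge\tau$ and $G(x^\pi)\le G^\star+\delta$ can be computed within the bounds of Theorem 1, up to a factor polylogarithmic in $1/\Delta$.*

We first remove the target constraint and then treat the three cases.

### 4.1 Tailored Algorithm for the Target Constraint

Let $\Psi$ have rows $(1,(Hf_i-f_{\rm E})/R_f)\in[-1,1]^{K+1}$, and put
$$\mathcal Y=\operatorname{conv}\big(\{0\}\cup\{(\tau,-R_fw)/R:\ w\in\mathcal W\}\big),\qquad V(x)=\max_{y\in\mathcal Y}y^\top\Psi^\top x.$$
Then $\mathcal Y\subseteq[-1,1]^{K+1}$, and $V$ is 2-Lipschitz in $\|\cdot\|_1$. On $\mathcal X$ we have $V(x)=[\tau-\rho(Hx)]_+/R$. Algorithm 1 minimizes $G+\Lambda V$ through the decomposition of Cox et al. (2017).

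---

**Algorithm 1** Reduction of SRIRL to target-free problems

1. Set $\Lambda=2/\delta$ and $\eta=\delta^2/7$.
2. Run Lemma 2 with accuracy $\eta$ on $[-1,1]^{2K+2}$. Answer a query $(\xi,\zeta)$ as follows.
   - Compute an $\eta$-minimizer $x$ of $G(x)+\Lambda\xi^\top\Psi^\top x$.
   - Compute $y\in\arg\max_{y\in\mathcal Y}y^\top\zeta$.
   - Return $g=\Lambda(\zeta-\Psi^\top x,\ y-\xi)$.
3. Output the policy induced by $\bar x=\sum_j\lambda_jx_j$.

---

**Proposition 3** *Algorithm 1 returns a $\delta$-solution after an expected $\mathcal O(K\log(2K/\delta))$ queries. Apart from computing the $\eta$-minimizers, it takes time $\tilde{\mathcal O}(K^2(SA+N)+K^3)$.*

It remains to find an $\eta$-minimizer of $J(x)=G(x)+c^\top x$ for a given vector $c$.

### 4.2 Tailored Algorithms for the $L_\infty$-Norm

In the unrestricted model we first ignore all the terms $[\chi_s]_+$. By Proposition 2, the resulting solution activates at most one of them. The proof shows that the other terms can be ignored from then on, so a bisection on one multiplier finishes the task.

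**Proposition 4** *In the unrestricted model with $q=\infty$, an $\eta$-minimizer of $J$ is obtained from $(\eta/2)$-minimizers of $\mathcal O(\log(2/\eta))$ nominal problems. The total time is $\tilde{\mathcal O}(HZ)$.*

With restrictions, many terms can be active at once. The problem is nevertheless a linear program with only $2S$ equations.

**Proposition 5** *In either model with $q=\infty$, an $\eta$-minimizer of $J$ can be computed in time $\tilde{\mathcal O}(S^2A+S^{2.5})$.*

### 4.3 Tailored Algorithm for the Other Norms

For finite $q$, each of the $2S$ norms in $G$ may involve all $SA$ variables. We attach at most three scalars to each state: a scale for its norms, a weight on the two signs, and a flow multiplier. Once these are fixed, the variables $x_i$ decouple, and Lemma 2 applies in dimension at most $3S$.

**Proposition 6** *In either model with $q<\infty$, an $\eta$-minimizer of $J$ can be computed in time $\tilde{\mathcal O}(SZ+S^3)$.*

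Theorem 1 follows by combining Proposition 3 with Propositions 4, 5 and 6.

## 5 Limits of Scalability

Theorem 1(i) reduces SRIRL to nominal planning. Conversely, nominal planning is the case $K=N=1$ combined with a bisection on $\tau$. We now show that each departure from this setting makes SRIRL as hard as linear programming.

A *general linear program* minimizes a linear function over a nonempty subset of $[-1,1]^{n_0}$ defined by $m_0$ linear inequalities. Its data lie in $[-1,1]$ and have at most $\nu_0$ nonzero entries, where $\nu_0\ge m_0+n_0$. It is to be solved with additive error $\sigma\in(0,1)$ in the objective and in each inequality.

**Theorem 2** *A general linear program reduces, in time $\tilde{\mathcal O}(\nu_0)$, to computing $\delta$-solutions of logarithmically many SRIRL instances. These instances have $\gamma=1/2$, $A=2$, uniform $\phi$, $S=\tilde{\mathcal O}(m_0+n_0)$ and $\tilde{\mathcal O}(\nu_0)$ nonzero data, with $\log(1/\delta)=\mathcal O(\log(\nu_0/\sigma))$. They can be taken from any one of the following classes:*

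*(a) the unrestricted model with any fixed rational $q\in[1,\infty)$ and $K=N=1$;*

*(b) the restricted model with $q=\infty$ and $K=N=1$;*

*(c) the unrestricted model with $q=\infty$ and unbounded $K$ and $N$.*

The main case is (a) with $1<q<\infty$, where the objective is curved and only the supports of $\hat p$ affect its coefficients. We choose the initial distribution so that $N_s^+$ and $N_s^-$ nearly tie at many states. Near the tie, the smooth parts of the objective cancel to first order, and the kinks encode the linear inequalities.

There is also a reduction in the opposite direction.

**Proposition 7** *Let $q$ be rational or infinite. In either model, an $\eta$-minimizer of $J$ is obtained from one general linear program with $\tilde{\mathcal O}(Z)$ nonzero entries and $\log(1/\sigma)=\tilde{\mathcal O}(1)$.*

For fixed $K$ and $\gamma$, the unrestricted model with $q=\infty$ is therefore solvable in nearly linear time. For a finite rational $q$, or with restricted next states, the same is true if and only if it is true of general linear programs.

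## 6 Conclusion

We have replaced the $\mathcal O(1/M)$ guarantee for SRIRL by algorithms that are polylogarithmic in the inverse accuracy for every $L_q$-norm. In the setting of PDA, with a fixed discount factor and number of features, the total time is nearly linear in the input size. Extending this to the other variants would give a nearly linear time algorithm for linear programming. The bounds are theoretical, and we have not implemented the methods. We leave open whether the bound in Theorem 1(ii) can be attained for every $q$.

## References

Anonymous. Target-oriented soft-robust inverse reinforcement learning. Manuscript, n.d.

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 2023.

A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

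A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001a.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001b.

F. Beutler and K. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 1985.

J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

D. Brown, S. Niekum, and M. Petrik. Bayesian robust optimization for imitation learning. *NeurIPS*, 2020.

B. Cox, A. Juditsky, and A. Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators. *Journal of Optimization Theory and Applications*, 2017.

E. Derman, M. Geist, and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.

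M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*, 2022.

U. Gadot, E. Derman, N. Kumar, M. Elfatihi, K. Levy, and S. Mannor. Solving non-rectangular reward-robust MDPs via frequency regularization. *AAAI*, 2024.

E. Gladin, M. Lavrik-Karmazin, K. Zainullina, V. Rudenko, A. Gasnikov, and M. Takáč. Algorithm for constrained Markov decision process with linear convergence. *AISTATS*, 2023.

C. P. Ho, M. Petrik, and W. Wiesemann. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.

A. Itai. Two-commodity flow. *Journal of the ACM*, 1978.

Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

D. Z. Long, M. Sim, and M. Zhou. Robust satisficing. *Operations Research*, 2023.

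A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

M. Puterman. *Markov Decision Processes*. Wiley, 2014.

H. Ruan, S. Zhou, Z. Chen, and C. P. Ho. Robust satisficing MDPs. *ICML*, 2023.

H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## A Related Work

The closest work is Anonymous (n.d.), whose model we study without change. It combines the objective of Brown et al. (2020) with the robust satisficing MDPs of Ruan et al. (2023). Both satisficing papers derive a convex reformulation and apply a first-order method. Restarts make primal-dual methods converge linearly on linear programs (Applegate et al., 2023). That rate depends on a sharpness constant of the instance, however, and restarting does not shrink the formulation.

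Robustness often amounts to regularization by a dual norm. Derman et al. (2021) show this for robust MDPs, and Gadot et al. (2024) obtain a norm of the occupancy measure from reward uncertainty. Proposition 1 follows the same principle. What is specific to SRIRL is the maximum of two support-dependent norms, which drives both Proposition 2 and Theorem 2. Recent algorithms for rectangular robust MDPs (Asadi et al., 2026; Ho et al., 2026; Zhong & Ye, 2026) optimize a worst-case return through a Bellman equation and do not address (1).

Gladin et al. (2023) solve MDPs with few linear constraints to high accuracy by cutting planes in the dual. SRIRL has infinitely many constraints, and even after Proposition 1 its natural dual has dimension growing with $S$ and $N$. We remove $N$ by the decomposition of Cox et al. (2017), on which Proposition 6 also draws, and we remove $S$ by Proposition 2. Mixing two Lagrangian solutions to meet one constraint goes back to Beutler & Ross (1985).

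The notion of equivalence in Section 5, and the preliminary passage to coefficients $0,\pm1$, follow Itai (1978) and Ding et al. (2022).

## B Proofs for Sections 2–4

*Proof of Lemma 1* Let $m$ and $m^\pi$ be the state marginals of $x$ and $x^\pi$, and let $P_\pi$ be the transition matrix of $\pi$. Then
$$(I-\gamma P_\pi^\top)(m-m^\pi)=Ex-(1-\gamma)d.$$
The inverse of $I-\gamma P_\pi^\top$ has $\ell_1$ operator norm $H$. Both $x$ and $x^\pi$ split their marginals according to $\pi$, so $\|x-x^\pi\|_1=\|m-m^\pi\|_1\le\Gamma(x)$. $\square$

*Proof of Lemma 2* Rescale $\Omega$ to $[-1,1]^n$. If some answer is $g_j=0$, put all weight on it. Otherwise run Fact 1 with $\varrho=\eta/(2B)$ and the halfspaces $g_j^\top(\theta_j-\theta)\ge0$.

Suppose some $\theta^\circ\in\Omega$ had $g_j^\top(\theta_j-\theta^\circ)\ge\eta/2$ for all $j$. Then $\theta^\circ+\varrho(\Omega-\theta^\circ)$ would lie in $\Omega$ and in every halfspace. This set contains a ball of radius $\varrho$, a contradiction. The minimax theorem now gives
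$$\min_\lambda\Big\{\sum_j\lambda_jg_j^\top\theta_j+\Big\|\sum_j\lambda_jg_j\Big\|_1\Big\}=\max_{\theta\in\Omega}\min_jg_j^\top(\theta_j-\theta)\le\eta/2,$$
where $\lambda$ ranges over convex weights. The left side is a linear program with $n+1$ equations and $\tilde{\mathcal O}(n)$ bounded variables. Solve it by Fact 2 to an accuracy polynomially small in $\eta/(nB)$, and rescale $\lambda$ to sum to 1. The resulting value is at most $\eta$. $\square$

*Proof of Proposition 1* The choice $p=\hat p$ forces $u=Hx$ with $x\in\mathcal X$. Given this, the constraint for state $s$ reads
$$\gamma H\Big|\sum_iD_{i,s}x_i\Big|\le k_s\|D\|_q\qquad\forall D\in\mathcal P-\hat p.$$
By homogeneity, we may let $D$ range over the cone generated by $\mathcal P-\hat p$. In this cone the rows are constrained separately. Row $D_i$ sums to zero, vanishes outside $\mathcal R_i$, and is nonnegative outside $\operatorname{supp}\hat p_i$.

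Suppose $D_{i,s}=t>0$. The other entries sum to $-t$, and only $h=h^+_{i,s}$ of them may be negative, so $h\ge1$. For finite $q$, convexity gives $\|D_i\|_q^q\ge t^q+h(t/h)^q$. For $q=\infty$ we have $\|D_i\|_q\ge t$. In both cases $t\le\alpha_h\|D_i\|_q$, with equality when $-t$ is spread evenly over those $h$ entries.

Suppose $D_{i,s}=-t<0$. Then $\hat p_{i,s}>0$, and the other $h^-_{i,s}$ admissible entries sum to $t$. The same argument applies.

Thus $\pm D_{i,s}\le\alpha_{h^\pm_{i,s}}\|D_i\|_q$. When $h^\pm_{i,s}\ge1$, equality is attainable for every prescribed row norm. Since $\|D\|_q$ is the $q$-norm of the row norms, Hölder's inequality and its equality case give
$$\sup_{\|D\|_q\le1}\ \pm\sum_iD_{i,s}x_i=N_s^\pm(x).\qquad\square$$

*Proof of Proposition 2* Here $r=1$, and $N_s^+(x)$ is the mass of the pairs with $\hat p_{i,s}<1$. Likewise $N_s^-(x)$ is the mass of those with $\hat p_{i,s}>0$. Hence $N_s^--N_s^+=\chi_s$, which proves the formula.

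A pair has a positive coefficient in $\chi_s$ only if $\hat p_{i,s}=1$. In that case its coefficient is $1$ in $\chi_s$ and $-1$ in every other $\chi_{s'}$. So all coefficients of $\chi_s+\chi_{s'}$ are nonpositive. $\square$

*Proof of Proposition 3* Let $x^\star$ solve (2), and put $z^\star=\Psi^\top x^\star\in[-1,1]^{K+1}$. Consider a query $(\xi,\zeta)$ with responses $x$ and $y$, and write $z=\Psi^\top x$. For every $y'\in\mathcal Y$,
$$G(x)\le G^\star+\eta+\Lambda\xi^\top(z^\star-z),\qquad(y-y')^\top\zeta\ge0,\qquad y^\top z^\star\le V(x^\star)=0.$$
Combining these inequalities gives
$$\begin{aligned}
G(x)+\Lambda y'^\top z&\le G^\star+\eta+\Lambda\big[\xi^\top(z^\star-z)+y'^\top z+(y-y')^\top\zeta-y^\top z^\star\big]\\
&=G^\star+\eta+g^\top\big((\xi,\zeta)-(y',z^\star)\big).
\end{aligned}$$
The point $(y',z^\star)$ lies in the query box. Average with the weights of Lemma 2, use the convexity of $G$, and maximize over $y'$. This yields $G(\bar x)+\Lambda V(\bar x)\le G^\star+2\eta$.

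By convexity, $\Gamma(\bar x)\le\eta$. Lemma 1 and the Lipschitz bounds then give
$$G(x^\pi)+\Lambda V(x^\pi)\le G^\star+(3+2\Lambda)\eta\le G^\star+\delta.$$
Both terms on the left are nonnegative. Hence $G(x^\pi)\le G^\star+\delta$ and $V(x^\pi)\le(1+\delta)/\Lambda\le\delta$.

Finally, $\|g\|_1=\mathcal O(K\Lambda)$, which gives the number of queries. Forming $\Psi\xi$, $\Psi^\top x$ and $y$ takes time $\mathcal O(K(SA+N))$ per query. $\square$

In the next three proofs, $J^\star=\min_{\mathcal X}J$ and $C=\|c\|_\infty$.

*Proof of Proposition 4* Let $\ell(x)=c^\top x+\sum_s\phi_sN_s^+(x)$. On $x\ge0$ this function is linear and at most $J$. Compute an $(\eta/2)$-minimizer $x(0)$ of $\ell$. If $\chi_s(x(0))\le0$ for all $s$, then $J=\ell$ at $x(0)$, and we return it.

Otherwise fix the state $s$ with $\chi_s(x(0))>0$. For $\mu\in(0,\phi_s]$, let $x(\mu)$ be an $(\eta/2)$-minimizer of $\ell+\mu\chi_s$. This function is also at most $J$, so
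$$(\ell+\mu\chi_s)(x(\mu))\le J^\star+\eta/2.\tag{3}$$
By Proposition 2, at any $x\ge0$ with $\chi_s(x)\ge0$ all other $\chi_{s'}(x)$ are nonpositive. At such a point $J=\ell+\phi_s\chi_s$. Therefore, if $\chi_s(x(\phi_s))\ge0$, we return $x(\phi_s)$.

In the remaining case, bisection finds $\mu'<\mu''\le\mu'+\eta/4$ with $\chi_s(x(\mu'))\ge0>\chi_s(x(\mu''))$. It only maintains the signs at the two endpoints, so it needs no monotonicity. Let $x$ be the convex combination of these two points with $\chi_s(x)=0$. Then $\Gamma(x)\le\eta/2$. By (3) and $|\chi_s(x(\mu''))|\le2$,
$$J(x)=(\ell+\mu'\chi_s)(x)\le J^\star+\eta/2+2(\mu''-\mu')\le J^\star+\eta.$$

The coefficients of $\ell$ and all values $\chi_s(x)$ are computable in time $\mathcal O(Z)$. For each nominal problem, $\mathcal O(H\log(H(2+C)/\eta))$ steps of value iteration give an $(\eta/4)$-optimal policy. Summing as many terms of the series $(1-\gamma)\sum_t(\gamma P_\pi^\top)^td$ for its occupancy gives an $(\eta/2)$-minimizer. Each step costs $\mathcal O(Z)$. $\square$

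*Proof of Proposition 5* For $q=\infty$, each $N_s^\pm$ is linear on $x\ge0$. Thus $J^\star$ is the minimum of $c^\top x+\sum_s\phi_s(N_s^-(x)+t_s)$ subject to
$$Ex=(1-\gamma)d,\qquad N_s^+(x)-N_s^-(x)=t_s-t_s'\quad\forall s,$$
with all $SA+2S$ variables in $[0,1]$. Apply Fact 2 with accuracy $\eta'=\eta/(2HS)$. The output has $\Gamma(x)\le HS\eta'\le\eta$. It also has $\max\{N_s^+(x),N_s^-(x)\}\le N_s^-(x)+t_s+\eta'$, so $J(x)\le J^\star+2\eta'$. $\square$

*Proof of Proposition 6* It suffices to find $\bar x\ge0$ with
$$J(\bar x)+(2+C)\Gamma(\bar x)\le J^\star+\eta.\tag{4}$$
Indeed, $J$ is $(1+C)$-Lipschitz, so Lemma 1 gives $J^\star\le J(\bar x)+(1+C)\Gamma(\bar x)$. Together with (4), this forces $\Gamma(\bar x)\le\eta$.

Let $\Omega$ be the box of all $(t,\mu,v)$ with $t\in[\eta/2,1]^S$, $\mu\in[0,1]^S$ and $\|v\|_\infty\le(2+C)H$. For $x\in[0,1]^{SA}$, define
$$L(x,t;\mu,v)=c^\top x+v^\top(Ex-(1-\gamma)d)+\sum_s\phi_sQ_s.$$
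For $1<q<\infty$, take
$$Q_s=\frac{t_s}{q}+\frac{\mu_sN_s^+(x)^r+(1-\mu_s)N_s^-(x)^r}{r\,t_s^{\,r-1}}.$$
For $q=1$, we have $\max\{N_s^+(x),N_s^-(x)\}=\frac12\max_{i\in I_s}x_i$, where $I_s=\{i:s\in\mathcal R_i,\ |\mathcal R_i|\ge2\}$ and an empty maximum is 0. In this case take $Q_s=t_s/2$, and restrict $(x,t)$ by $x_i\le t_s$ for $i\in I_s$.

In both cases $L$ is jointly convex in $(x,t)$, because $x^r/t^{r-1}$ is a perspective function, and it is affine in $(\mu,v)$. Young's inequality $a\le t/q+a^r/(rt^{r-1})$, or the restriction when $q=1$, gives
$$\max_{\mu,v}L(x,t;\mu,v)\ge J(x)+(2+C)\Gamma(x).\tag{5}$$
Let $x^\star$ minimize $J$ on $\mathcal X$. Put $t_s^\star=\max\{\eta/2,N_s^+(x^\star),N_s^-(x^\star)\}$ if $q>1$, and $t_s^\star=\max\{\eta/2,\max_{i\in I_s}x_i^\star\}$ if $q=1$. Then
$$L(x^\star,t^\star;\mu,v)\le J^\star+\eta/2\qquad\forall\mu,v.\tag{6}$$

Given a query $(t,\mu,v)$, compute a minimizer $x$ of $L(\cdot,t;\mu,v)$. Also compute a subgradient $g_t$ at $t$ of the convex function $\psi=\min_xL(x,\cdot\,;\mu,v)$.

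- If $q>1$, each $x_i$ minimizes a function $ax_i^r+bx_i$ with $a\ge0$ on $[0,1]$, which has a closed-form solution. Joint convexity and the optimality of $x$ allow us to take $g_t=\nabla_tL$.
- If $q=1$, let $\bar c=c+E^\top v$. Set $x_i$ to its upper bound when $\bar c_i<0$, and to 0 otherwise. That bound is a minimum of coordinates of $t$, or is 1. Choosing one minimizing coordinate for each $i$ gives $g_t$.

Answer with $g=(g_t,-\nabla_\mu L,-\nabla_vL)$. Since $\psi(t)=L(x,t;\mu,v)$ and $\psi(t^\star)\le L(x^\star,t^\star;\mu,v)$, we have for all $(\mu',v')$
$$L(x,t;\mu',v')\le L(x^\star,t^\star;\mu,v)+g^\top\big((t,\mu,v)-(t^\star,\mu',v')\big).$$
Apply Lemma 2 with accuracy $\eta/2$ and average. By convexity and (6), the averaged pair satisfies $L(\bar x,\bar t;\mu',v')\le J^\star+\eta$ for all $(\mu',v')$. Now (5) gives (4).

For fixed $q$, the answers are polynomially bounded in $S$, $A$, $H$, $C$ and $1/\eta$. Hence there are $\tilde{\mathcal O}(S)$ queries. In the restricted model the coefficient matrices $(\alpha^r_{h^\pm_{i,s}})$ have at most $Z$ nonzero entries. In the unrestricted model, $h^\pm_{i,s}$ does not depend on $s$ when $\hat p_{i,s}=0$, so each matrix is such a sparse matrix plus one of rank at most one. For $q=1$ in that model, all $x_i$ share one upper bound. Each query therefore costs $\mathcal O(Z)$. $\square$

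*Proof of Corollary 1* Mix an optimal solution of (2) with the occupancy of the given policy, placing weight $\delta/2$ on the latter. By concavity of $\rho$, the mixture meets the target $\tau'=\tau+\delta\Delta R/2$. Its objective is at most $G^\star+\delta/2$. The instance with target $\tau'$ has scale at most $2R$, so a $(\delta\Delta/4)$-solution of it has the required properties. $\square$

## C Proofs for Section 5

*Proof of Theorem 2* We first put the linear program in a normal form and then give four constructions.

**Normal form.** Bisection on the objective leaves logarithmically many feasibility problems. Answers can be checked in linear time, so it suffices to handle feasible systems.

Round the coefficients to $L=\mathcal O(\log(\nu_0/\sigma))$ binary digits, and relax the right-hand sides by $\sigma/4$. For each variable $z_l=z_{l,0}$ and each $t\in[L]$, add two variables and the equations
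$$z_{l,t}=z'_{l,t},\qquad z_{l,t}+z'_{l,t}=z_{l,t-1}.$$
If these hold within $\sigma'$, induction gives $|z_{l,t}-2^{-t}z_l|\le2\sigma'$. Each original row can therefore be written with coefficients $0,\pm1$. The dimensions and the number of nonzeros grow by a factor $\mathcal O(L)$, and the tolerance shrinks polynomially. We again call it $\sigma$.

We must now find $z$ with $Mz\le\beta+\sigma\mathbf e$, given that $Mz^\circ\le\beta$ for some $z^\circ$. Here $M\in\{0,\pm1\}^{m\times n}$ has $\nu$ nonzeros and no zero row, and $\|\beta\|_\infty\le n$. We include the rows $\pm z_l\le1$. By adding the redundant rows $-M_jz\le n$, we arrange that the rows come in pairs $j,\bar\jmath$ with $M_{\bar\jmath}=-M_j$. Column $l$ then has the same number $D_l\ge1$ of entries $+1$ and $-1$.

The constructions use actions $+$ and $-$, a *variable state* for each $l\in[n]$, and, where stated, a *test state* for each $j\in[m]$ and a *hub* $o$. In (a) and (b) we take $F=0$, $f_{\rm E}=0$ and $\tau=0$, so every policy meets the target. We specify $d$ through positive masses, whose sum is denoted by $\Theta$. Write $\hat G=SG=\sum_s\max\{N_s^+,N_s^-\}$.

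**Class (a), $1<q<\infty$.** Put $a_h=\alpha_h^r$. For real $h\ge1$, its derivative is $h^{-q}(1+h^{1-q})^{-r}$. Hence $0<a_1\le a_h\le1$ and
$$a_{h+1}-a_h\ge2^{-r}(h+1)^{-q}.\tag{7}$$
Duplicate pairs of rows until $m\ge5/a_1$. Use the hub, the tests and the variables, so that $S=1+m+n$. The supports of $\hat p$ are
$$(o,\pm):\ \{o\}\cup\{\text{all tests}\},\qquad(j,\pm):\ \{j\},\qquad(l,\pm):\ \{l\}\cup\{j:M_{jl}=\pm1\}.$$
These supports determine $\hat G$, and $Z=\mathcal O(\nu)$. Define
$$\bar a=a_{S-1},\qquad\Delta_l=a_{D_l+1}-a_{D_l},\qquad C_j=2\sum_la_{D_l+1}-\sum_{l:M_{jl}\ne0}(\bar a+\Delta_l).$$
Note that $|C_j|\le2n$ and $C_j=C_{\bar\jmath}$. For a small $\eta\in(0,1)$, set
$$y_j=\frac{6n+C_j-\eta\beta_j}{\bar a+a_1},\qquad Y=\sum_jy_j,\qquad y_o=\frac{a_1Y-6n}{\bar a-a_m}.\tag{8}$$
Then $y_j\ge3n/2$ and $a_1Y\ge7n$. By (7), all the $y_s$ lie in $[1,\nu^{\mathcal O(1)}]$.

Give mass $2(y_s/2)^{1/r}$ to the hub and to each test, and mass 2 to each variable. Let $x(z)$ split the masses of the hub and tests evenly between the actions, and put
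$$x_{l,\pm}(z)=1\pm\frac{\eta z_l}{r(\bar a+\Delta_l)}.$$

*Step 1: expansion of the objective.* Let $\|z\|_\infty\le2$. For small $\eta$ we have $x(z)\ge0$ and $x_{l,\pm}^r=1\pm\eta z_l/(\bar a+\Delta_l)+\mathcal O(\eta^2)$. Write $U_s=(N_s^+)^r$ and $W_s=(N_s^-)^r$ at $x(z)$. For a test $j$,
$$\begin{aligned}
U_j&=a_my_o+a_1(Y-y_j)+\sum_la_{D_l+1}(x_{l,+}^r+x_{l,-}^r)-\sum_{l:M_{jl}\ne0}\Delta_l\,x_{l,M_{jl}}^r,\\
W_j&=\bar a\Big(y_o+y_j+\sum_{l:M_{jl}\ne0}x_{l,M_{jl}}^r\Big).
\end{aligned}$$
Subtracting and using (8),
$$\begin{aligned}
W_j-U_j&=(\bar a-a_m)y_o-a_1Y+(\bar a+a_1)y_j-C_j+\eta M_jz+\mathcal O(n\eta^2)\\
&=\eta(M_jz-\beta_j)+\mathcal O(n\eta^2).
\end{aligned}$$
The $y_s$ are affine in $\eta$. Consequently,
$$\max\{U_j,W_j\}=U_j^\circ+\eta b_j-\eta\sum_l\frac{\Delta_lM_{jl}z_l}{\bar a+\Delta_l}+\eta[M_jz-\beta_j]_++\mathcal O(n\eta^2),$$
where $U_j^\circ$ and $b_j$ are polynomially bounded and independent of $z$ and $\eta$. At $\eta=0$ we have $y_j=y_{\bar\jmath}$, so $U_j^\circ=U_{\bar\jmath}^\circ\ge a_1$.

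Expand the $r$-th root about $U_j^\circ$. Its slope $c_j=(U_j^\circ)^{1/r-1}/r$ satisfies $c_j=c_{\bar\jmath}\ge\nu^{-\mathcal O(1)}$. Since $M_{\bar\jmath}=-M_j$, the sums over $l$ cancel between $j$ and $\bar\jmath$.

If $s$ is not a test, then $x_{l,+}^r$ and $x_{l,-}^r$ have equal coefficients in $U_s$, and also in $W_s$. These two quantities therefore vary with $z$ by only $\mathcal O(n\eta^2)$, and $U_s\ge a_1Y\ge1$. Altogether,
$$\hat G(x(z))=\hat G_0+\eta\sum_jc_j[M_jz-\beta_j]_++\mathcal O(\nu^{\mathcal O(1)}\eta^2)\qquad(\|z\|_\infty\le2),\tag{9}$$
where $\hat G_0$ does not depend on $z$.

*Step 2: decoding.* Take $\eta=\sigma\nu^{-B}$ for a large constant $B$ depending on $q$. Suppose $x\ge0$ has the prescribed state masses and
$$\hat G(x)\le\hat G(x(z^\circ))+\eta^2.\tag{10}$$
The function $\hat G$ is convex, and it is symmetric in the two actions at the hub and at each test. Splitting those masses evenly therefore preserves (10). So we may assume $x=x(z)$ for some $z\in\mathbb R^n$.

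By convexity, (10) holds at $x(z')$ for every $z'$ on the segment from $z^\circ$ to $z$. By (9), each such $z'$ with $\|z'\|_\infty\le2$ satisfies $Mz'\le\beta+(\sigma/2)\mathbf e$. The rows $\pm z_l\le1$ then give $\|z'\|_\infty\le3/2$. The segment starts at norm at most 1 and thus never reaches norm 2. Hence $Mz\le\beta+(\sigma/2)\mathbf e$.

*Step 3: the MDP.* Let each pair at the hub or at a variable stay in place with probability $1-\kappa$ and spread $\kappa$ evenly over the rest of its support. Tests are absorbing. Let $d$ be a positive rational distribution within $\ell_1$-distance $\kappa$ of the normalized masses.

For a policy $\pi$, let $x$ split the prescribed masses according to $\pi$. Since $\gamma=1/2$, we have $\Gamma(x/\Theta)\le3\kappa$. Lemma 1 gives $|G(x^\pi)-G(x/\Theta)|\le3\kappa$. Thus a $\delta$-solution yields (10) whenever $\kappa=\delta\le\eta^2/(7S\Theta)$. As $\Theta\le\nu^{\mathcal O(1)}$, it suffices to compute the instance and the decoded $z$ to $\mathcal O(\log(\nu/\sigma))$ bits.

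**Class (a), $q=1$.** Here $G(x)=\|x\|_\infty/2$. Use the variables and absorbing tests. Let $(l,\pm)$ move uniformly to the $D_l$ tests with $M_{jl}=\pm1$. Put $B=2m+3n$. Give mass $4D_l$ to variable $l$, and mass $B-\|M_j\|_1-\beta_j$ to test $j$.

Write $\pi_{l,\pm}=(1\pm z_l)/2$ and $u=2\Theta x^\pi$. Then $u_{l,\pm}=2D_l(1\pm z_l)\le B$. The discounted inflow to test $j$ is $\|M_j\|_1+M_jz$, so
$$u_{j,+}+u_{j,-}=2(B+M_jz-\beta_j).$$
Taking $z=z^\circ$ and splitting evenly at the tests gives $\|u\|_\infty\le B$. Every policy has $\|u\|_\infty\ge B+\max_j(M_jz-\beta_j)$. Hence $\delta=\sigma/(4\Theta)$ suffices.

**Class (b).** Use the hub, the tests and the variables, all absorbing under $\hat p$. Set
$$\mathcal R_{o,\pm}=\{o\}\cup\{\text{all tests}\},\qquad\mathcal R_{j,\pm}=\{j,o\},\qquad\mathcal R_{l,\pm}=\{l\}\cup\{j:M_{jl}=\pm1\}.$$
Give mass 1 to the hub, mass 2 to each variable, and mass $1+\|M_j\|_1+\beta_j$ to test $j$. The last is at least 1 because $z^\circ$ is feasible.

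Write $x=\Theta x^\pi$ and $x_{l,\pm}=1\pm z_l$. Then $N_s^-(x)$ is the mass of $s$, and $N_j^+(x)=1+\|M_j\|_1+M_jz$. The values $N_o^+$ and $N_l^+$ do not depend on $\pi$. Therefore
$$\hat G(x)=\text{const}+\sum_j[M_jz-\beta_j]_+,$$
and $\delta=\sigma/(S\Theta)$ suffices.

**Class (c).** Use only absorbing variable states, with $d$ uniform, $K=n+1$ and $N=m$. Let $f_{l,\pm}$ be $\pm n/H$ times the $l$-th unit vector, and let $f_{\rm E}=(0,\dots,0,-1)$. For $\pi_{l,\pm}=(1\pm z_l)/2$, we have $HF^\top x^\pi-f_{\rm E}=(z,1)$. Take $w_j=(-M_j,\beta_j)$, $\omega=0$, $\varepsilon=1/m$ and $\tau=0$. Then $\rho(Hx^\pi)=\min_j(\beta_j-M_jz)$, and $\delta=\sigma/R$ suffices, with $R=\mathcal O(n^2)$. $\square$

*Proof of Proposition 7* Each $N_s^\pm(x)$ is computed by a binary tree of gates $(a,b)\mapsto\|(a,b)\|_r$ whose leaves are multiples of the $x_i$. In the restricted model this takes $\mathcal O(Z)$ gates in total. In the unrestricted model the same holds for the $N_s^-$.

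For the $N_s^+$ in the unrestricted model, first build one balanced tree on the leaves $\alpha_{|\operatorname{supp}\hat p_i|}x_i$. If $Z_s$ pairs have $\hat p_{i,s}>0$, the remaining leaves form at most $Z_s+1$ intervals. Each interval is a disjoint union of $\mathcal O(\log(SA))$ subtrees. Combining their roots with $Z_s$ new leaves gives $N_s^+$. Thus $\tilde{\mathcal O}(Z)$ gates suffice.

On $\mathcal X$, every gate value lies in $[0,1]$. Introduce a variable $t\in[0,1]$ for each gate, with the constraint $\|(a,b)\|_r\le t$. For $r\in\{1,\infty\}$ this constraint is linear. For the other rational $r$, we approximate it in two steps.

First, it is equivalent to a fixed system of linear and three-dimensional second-order cone constraints with bounded auxiliary variables (Ben-Tal & Nemirovski, 2001a). By the Łojasiewicz inequality on a compact box, violating this fixed system by $\sigma$ violates the gate by $\mathcal O(\sigma^{\kappa})$, for a constant $\kappa>0$ depending on $r$.

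Second, replace each cone $\|(a',b')\|_2\le t'$ by the system of Ben-Tal & Nemirovski (2001b). With $\vartheta_h=\pi/2^{h+1}$ for $h\in[L]$ and nonnegative variables, it reads
$$\begin{gathered}
a_0\ge|a'|,\qquad b_0\ge|b'|,\qquad a_L\le t',\qquad b_L\le a_L\tan\vartheta_L,\\
a_h=a_{h-1}\cos\vartheta_h+b_{h-1}\sin\vartheta_h,\qquad b_h\ge|b_{h-1}\cos\vartheta_h-a_{h-1}\sin\vartheta_h|.
\end{gathered}$$
Every point of the cone extends to a solution with $\|(a_h,b_h)\|_2=\|(a',b')\|_2$. Conversely, suppose the system holds within $\sigma$. Rotations preserve length, so $\|(a_h,b_h)\|_2$ decreases by at most $2\sigma$ per step. Hence $\|(a',b')\|_2\le t'+\mathcal O(L\sigma+2^{-L})$. Take $L=\lceil\log_2(1/\sigma)\rceil$.

Finally, add the flow equations and, for each $s$, a variable $k_s\in[0,1]$ bounding the roots for $N_s^+$ and $N_s^-$. Minimize $c^\top x+\phi^\top k$. This program has $\tilde{\mathcal O}(Z)$ nonzeros and value at most $J^\star$. Gates are monotone and 1-Lipschitz in each argument, so the error at a root is at most the sum of the errors of its at most $SA$ gates. After rescaling the variables and data, a tolerance $\sigma$ polynomially small in $\eta/(SAH(1+\|c\|_\infty))$ therefore yields an $\eta$-minimizer of $J$. $\square$
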